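\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\orc}{\widehat\Theta^{\mathrm{oracle}}}

\begin{document}

\title{The worst-case sample size of the oracle estimator in sparse precision matrix estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Folded concave penalization is usually justified by showing that it reproduces the oracle estimator. For a sparse precision matrix, the oracle estimator is the Gaussian maximum likelihood estimator on the true graph. We study it over all $p\times p$ precision matrices with at most $d$ nonzero entries per row and eigenvalues bounded away from zero and infinity. For $d$ above a constant, we show that the worst-case sample size for its consistency is $d\,p^{1/2-\Theta(1/\log d)}$. This is of exact order $d\sqrt p$ when $d$ is a power of $p$. Thus, for every $\epsilon>0$, the oracle estimator is inconsistent at $n=p^{1/2-\epsilon}$ on some graphs of bounded degree that can be learned from about $\log p$ observations. On some dense graphs it is inconsistent at $n=p^{3/2}$, where the inverse sample covariance is consistent. The same quantity governs the worst-case penalty level at which the local linear approximation algorithm can return the oracle estimator. We also give a one-step estimator that, given the graph or a consistent estimate of it, asymptotically attains the Cram\'er--Rao bound of the true graph whenever $d^2\log p=o(n)$.
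\end{abstract}

\section{Introduction}

The oracle estimator is the standard benchmark of sparse estimation. It fits the model without a penalty on the true support, and the SCAD [Fan and Li (2001)] and the MCP [Zhang (2010)] were designed to match it. Fan, Xue and Zou (2014) proved that the local linear approximation (LLA) algorithm of Zou and Li (2008) computes it exactly under two conditions. An initial estimator must be close to the truth, and the oracle estimator must itself be well behaved. They regarded the second condition as mild, and advised using folded concave penalization whenever a good initial estimator exists.

In regression the oracle fits far fewer than $n$ parameters. Precision matrix estimation is different. Here the oracle is the covariance selection estimator of Dempster (1972), which fits up to $pd$ parameters jointly, where $p$ is the number of variables and $d$ is the maximal degree. Its existence has been studied closely [Buhl (1993), Uhler (2012)], and $n\ge d$ suffices [Gross and Sullivant (2018)]. Much less is known about its accuracy, although the LLA algorithm for this likelihood remains in current use [Christensen et al. (2026)].

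The available bounds are of two kinds. Those that assume only bounded eigenvalues pass through the Frobenius norm, and need $n$ to exceed the number of parameters [Rothman et al. (2008), Lam and Fan (2009), Zhou et al. (2011)]. Those that allow $n$ of order $d^2\log p$ assume that matrix $\ell_\infty$ norms of the covariance and of the inverse Fisher information are bounded [Ravikumar et al. (2011), Fan, Xue and Zou (2014), Loh and Wainwright (2017)]. Methods based on regression need no such norm conditions [Ren et al. (2015)]. One might therefore expect the conditions to be an artifact of the proofs. The known failure of the graphical LASSO in model selection [Meinshausen (2008)] does not bear on this question, because it is caused by the penalty.

In this paper, we show that the norm conditions cannot be removed, and we find what holds without them. In the worst case the oracle estimator has a bias of size
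\[
d\,p^{1/2-\Theta(1/\log d)}/n
\]
in a single entry. Our upper bound reduces the sufficient sample size under eigenvalue conditions from order $pd$ to at most order $d\sqrt p$. Our lower bound, valid for $d$ above a constant, holds even if the precision matrix is close to the identity and every edge has strength at least of order $d^{-1/2}$. On these models the oracle estimator can be inconsistent. With a vanishing penalty level, the LLA algorithm then fails to return it even when started at the truth. The efficiency expected of the oracle is nevertheless attainable: an explicit one-step estimator achieves it when $d^2\log p=o(n)$.

We use the following notation. For a matrix $U$, $\|U\|_q$ is the Schatten $q$-norm, that is, the $\ell_q$ norm of the singular values. Thus $\|U\|_2$ is the Frobenius norm and $\|U\|_{\op}=\|U\|_\infty$. We write $\|U\|_{\max}$ for the largest absolute entry, $\langle U,V\rangle=\tr(U'V)$ and $\sym U=(U+U')/2$. For a set $\A$ of index pairs, $P_\A U$ sets the entries outside $\A$ to zero.

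\section{Main results}

Let $x_1,\dots,x_n$ be i.i.d.\ $N_p(0,\Sigma^\star)$, let $S=n^{-1}\sum_ix_ix_i'$, and let $\A$ be the support of $\Theta^\star=(\Sigma^\star)^{-1}$, including the diagonal. Denote by $\theta_{\min}$ the smallest absolute entry of $\Theta^\star$ on $\A$. The class $\mathcal M(p,d,\kappa)$ consists of the precision matrices with eigenvalues in $[1/\kappa,\kappa]$ and at most $d$ nonzero entries per row. With $\ell_n(\Theta)=-\log\det\Theta+\langle\Theta,S\rangle$, the oracle estimator is
\[
\orc=\arg\min\{\ell_n(\Theta):\Theta\succ0,\ \Theta_{\A^c}=0\}.
\]
The gradient of the loss is $\nabla\ell_n(\Theta)=S-\Theta^{-1}$.

On symmetric matrices supported on $\A$, define $H(U)=P_\A(\Sigma^\star U\Sigma^\star)$. The eigenvalues of $H$ lie in $[\kappa^{-2},\kappa^2]$, and $H/2$ is the Fisher information of one observation when the graph is known. Put
\[
\K=H^{-1}P_\A,\qquad \Delta_1=-\K(S-\Sigma^\star),\qquad
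\rho(\gamma)=\frac{d\,p^{1/2-\gamma/\log d}}{n}.
\]
The matrix $\Delta_1$ is the linear term in the classical expansion of the oracle estimator. Our first two theorems show that $\rho$ measures what this term leaves out.

\begin{theorem}\label{t1}
Fix $\kappa>1$ and $\eta\in(0,1)$, and let $\gamma_1=1/(16\kappa^4)$. There is $C=C(\kappa,\eta)$ with the following property. If $2\le d\le p$, $\Theta^\star\in\mathcal M(p,d,\kappa)$ and $\rho(\gamma_1)\le1/C$, then with probability at least $1-\eta$ the oracle estimator exists and
\begin{gather*}
\|\orc-\Theta^\star-\Delta_1\|_{\op}\le C\rho(\gamma_1),\qquad
\|\orc-\Theta^\star\|_{\op}\le C\rho(\gamma_1)^{1/2},\\
\|\orc-\Theta^\star\|_{\max}+\|\nabla\ell_n(\orc)\|_{\max}
\le C\Bigl\{\sqrt{\frac{\log p}{n}}+\rho(\gamma_1)\Bigr\}.
\end{gather*}
\end{theorem}

\begin{theorem}\label{t2}
Fix $\kappa>1$ and $\eta\in(0,1)$. There are $\gamma_2=\gamma_2(\kappa)$ and positive $c,C$, depending only on $\kappa$ and $\eta$, with the following property. Whenever $C\le d\le p$ and $n\ge C$, there are $\Theta^\star\in\mathcal M(p,d,\kappa)$ with $\theta_{\min}\ge c/\sqrt d$, an edge $e\in\A$ and a nonedge $f\notin\A$ such that, with probability at least $1-\eta$, the oracle estimator exists and
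\[
\min\bigl\{|\orc_e-\Theta^\star_e|,\ |\nabla_f\ell_n(\orc)|\bigr\}
\ge b_n:=c\min\{1,\rho(\gamma_2)\}-Cn^{-1/2}.
\]
\end{theorem}

\begin{rem}
The error in Theorem~\ref{t2} is the $1/n$ bias of maximum likelihood [Cox and Snell (1968)]. Fitting $d$ parameters at each vertex distorts the likelihood equations by a matrix of operator norm about $d/n$, whose Frobenius norm can be $d\sqrt p/n$. The map $\K$ is bounded in the Frobenius norm, but need not be bounded in the operator norm. We construct a graph that focuses the distortion on one entry. The trouble comes from having many parameters, as in Neyman and Scott (1948), but here every parameter is informed by all $n$ observations.
\end{rem}

Now consider the penalized problem
\begin{equation}\label{pen}
\min_{\Theta\succ0}\ \ell_n(\Theta)+\sum_{j\ne k}P_\lambda(|\theta_{jk}|),
\end{equation}
where $P_\lambda$ is the SCAD or the MCP with a fixed concavity parameter $a$. An LLA iteration replaces the penalty by $\sum_{j\ne k}w_{jk}|\theta_{jk}|$, with $w_{jk}$ equal to $P_\lambda'$ at the absolute value of the current entry. Let $\delta_0=\Pr(\|\widehat\Theta^{\mathrm{initial}}-\Theta^\star\|_{\max}>\lambda)$.

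\begin{corollary}\label{c1}
\textup{(a)} Under the assumptions of Theorem~\ref{t1}, suppose that $\theta_{\min}>(a+1)\lambda$ and $\lambda\ge C'\{\sqrt{\log p/n}+\rho(\gamma_1)\}$, where $C'=C'(\kappa,\eta,a)$. Then the LLA algorithm converges to $\orc$ after two iterations with probability at least $1-\delta_0-\eta$.

\textup{(b)} For the model of Theorem~\ref{t2}, the following holds with probability at least $1-\eta$. For every $\lambda<b_n$, $\orc$ is not a stationary point of \eqref{pen}, and no LLA iteration returns it, whatever the initial value.
\end{corollary}

For (a), Corollary 2 of Fan, Xue and Zou (2014) gives the probability $1-\delta_0-\delta_1-\delta_2$. Here $\delta_1$ is the probability that $\|\nabla_{\A^c}\ell_n(\orc)\|_{\max}\ge a_1\lambda$, with $a_1=1$ for the SCAD and $a_1=1-1/a$ for the MCP, and $\delta_2\le\Pr(\|\orc-\Theta^\star\|_{\max}>\lambda)$. Theorem~\ref{t1}, with its constant taken for $\eta/2$, bounds each by $\eta/2$. For (b), note that $P'_\lambda\le\lambda$, so every stationary point and every LLA iterate satisfies $|\nabla_f\ell_n|\le\lambda$.

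\begin{rem}
Theorem~\ref{t2} does not contradict Theorem 6 of Fan, Xue and Zou (2014). It shows that the norms $K_1,K_2,K_3$ in that theorem carry a real structural assumption. Our result concerns the worst case, and the unfavorable model depends on $n$. We do not identify the best constant between $\gamma_1$ and $\gamma_2$, and we do not claim that the LLA estimator is itself inconsistent.
\end{rem}

The reason to imitate the oracle is its asymptotic variance. We can obtain that variance from the equation $E(\Theta^\star S-I)=0$, which is linear in $\Theta^\star$. Let $N_j=\{k:(j,k)\in\A\}$. For a data matrix $X$ with $n_1$ rows, form the matrix whose $j$th column vanishes outside $N_j$ and equals
\[
(n_1-|N_j|-1)(X_{N_j}'X_{N_j})^{-1}e_j
\]
on $N_j$. We call its symmetric part the nodewise estimator.

\begin{algo}[One-step estimator on a given graph]\label{alg}
Let $\epsilon_n=d^2\log p/n$ and $n_1=\lceil n\epsilon_n^{1/4}\rceil$.
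\begin{enumerate}
\item Compute nodewise estimators $\check\Theta_1,\check\Theta_2$ from two disjoint subsamples of size $n_1$. Let $S_3$ be the sample covariance of the remaining observations.
\item Put $\Gamma=\check\Theta_1^{-1}$, or $\Gamma=I$ if $\check\Theta_1$ is not positive definite. Define $\K_\Gamma$ as $\K$, with $\Gamma$ in place of $\Sigma^\star$.
\item Return $\widetilde\Theta=\check\Theta_2-\K_\Gamma\sym\{\Gamma(\check\Theta_2S_3-I)\}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{t3}
Fix $\kappa>1$, and suppose that $p\ge2$ and $d^2\log p=o(n)$. For every sequence $\Theta^\star\in\mathcal M(p,d,\kappa)$ and every sequence of nonzero symmetric matrices $A$ supported on $\A$,
\[
\frac{\sqrt n\,\langle A,\widetilde\Theta-\Theta^\star\rangle}{\sqrt{2\langle A,H^{-1}A\rangle}}\ \longrightarrow\ N(0,1)
\quad\text{in distribution}.
\]
\end{theorem}

\begin{rem}
The variance $2\langle A,H^{-1}A\rangle/n$ is the Cram\'er--Rao bound for the known graph. Algorithm~\ref{alg} combines several known ideas: local inversion [Wiesel and Hero (2012), Le and Zhong (2022)], linear estimating equations [Zhang and Zou (2014), Forbes and Lauritzen (2015)], one-step estimation [Bickel (1975)], and pilots from separate subsamples [Newey and Robins (2018)]. Together they make the error exactly centered given $\Gamma$, so there is no bias for $\K_\Gamma$ to amplify.
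\end{rem}

\section{Theoretical examples}

Throughout this section $\kappa$ is fixed and $n,p\to\infty$. We use the estimator of Ren et al. (2015), whose maximal entrywise error on $\mathcal M(p,d,\kappa)$ is $O_P(\sqrt{\log p/n}+d\log p/n)$ when $d\log p=o(n)$.

\subsection{Graphs of bounded degree}

For any fixed $d$, Theorem~\ref{t1} gives consistency when $n\ge\sqrt p$. Conversely, given $\epsilon>0$, fix a large $d$ with $\gamma_2/\log d\le\epsilon$, and suppose that $\log p\ll n\le p^{1/2-\epsilon}$. The model of Theorem~\ref{t2} has $\theta_{\min}$ bounded below. The estimator of Ren et al. (2015) is consistent, and thresholding it recovers the graph. Yet refitting on this correct graph by maximum likelihood produces an error bounded away from zero, with probability at least $1-\eta$.

On the same event, if $\lambda\to0$, then eventually no stationary point of \eqref{pen} has the true support with all edges larger than $a\lambda$. Such a point would solve the likelihood equations and hence equal $\orc$.

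\subsection{Graphs of polynomial degree}

If $d\ge p^\epsilon$, both $\rho(\gamma_1)$ and $\rho(\gamma_2)$ have order $d\sqrt p/n$. Hence the oracle estimator is uniformly consistent over $\mathcal M(p,d,\kappa)$, in either the entrywise or the operator norm, if and only if
\[
n/(d\sqrt p)\to\infty.
\]
Its individual entries are uniformly root-$n$ consistent if and only if $d^2p=O(n)$.

In particular, take $d=p$ and $p\ll n\le p^{3/2}$. The unconstrained maximum likelihood estimator $S^{-1}$ is consistent in the operator norm. On the model of Theorem~\ref{t2}, imposing the true zeros makes maximum likelihood inconsistent.

\subsection{Unknown graphs}

Suppose that $d^2\log p=o(n)$ and $\theta_{\min}\gg\sqrt{\log p/n}$. Thresholding the estimator of Ren et al. (2015) at an intermediate level recovers $\A$ with probability tending to one. Algorithm~\ref{alg}, applied to the selected graph, then satisfies the conclusion of Theorem~\ref{t3}. This gives the oracle property in the sense of Fan and Li (2001), with no irrepresentable condition and no matrix $\ell_\infty$ condition.

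\section{Technical proofs}

We drop the stars from $\Theta^\star$ and $\Sigma^\star$, and put $W=S-\Sigma$. The letters $c,C$ denote positive constants depending only on $\kappa$ and $\eta$.

\subsection{Proof of Theorem \ref{t1}}

Write $\Delta_1=n^{-1}\sum_iZ_i$, where the $Z_i$ are independent copies of $Z=-\K(xx'-\Sigma)$. For symmetric $A$,
\begin{equation}\label{var}
\Var\langle A,Z\rangle=2\langle A,\K A\rangle\le C\|P_\A A\|_2^2.
\end{equation}
For a vector $v$ this gives $E\|Zv\|^2\le C\sum_j\|v_{N_j}\|^2\le Cd\|v\|^2$. The entries of $Z$ are centered Gaussian quadratic forms of bounded variance, so their eighth moments are bounded. There are at most $pd^{r-1}$ closed walks of length $r$ in $\A$. Therefore
\begin{equation}\label{mom}
\|EZ^2\|_{\op}\le Cd,\qquad E\|Z\|_r^r\le Cpd^{r-1}\quad(r=4,8).
\end{equation}
The matrix Rosenthal inequality [Mackey et al. (2014)] states that, for independent centered symmetric matrices,
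\[
E\Bigl\|\sum_iZ_i\Bigr\|_8^8\le C\tr\Bigl(\sum_iEZ_i^2\Bigr)^4+C\sum_iE\|Z_i\|_8^8.
\]
For $n\ge d$ it yields $E\|\Delta_1\|_8^8\le Cp(d/n)^4$. By the inequalities of Markov and H\"older, with probability at least $1-\eta/2$,
\begin{equation}\label{sch}
\|\Delta_1\|_r\le Cp^{1/r}\sqrt{d/n}\qquad\text{for all }2\le r\le8.
\end{equation}

Next we show that $\K$ is bounded in a Schatten norm slightly beyond the Frobenius norm. This is the interpolation idea of Meyers (1963). Let $\vartheta=2\gamma_1/\log d\le1/2$ and $1/q=(1-\vartheta)/2$, so that $2<q\le4$. On all complex matrices define
\[
\mathcal T(U)=P_\A U-\kappa^{-2}P_\A\{\Sigma(P_\A U)\Sigma\}.
\]
Its norm for $\|\cdot\|_2$ is at most $1-\kappa^{-4}$. Every row and column of $P_\A U$ has $\ell_1$ norm at most $\sqrt d\|U\|_{\op}$. Hence $P_\A$ and $\mathcal T$ have norms at most $\sqrt d$ and $2d$ for $\|\cdot\|_{\op}$. By the Riesz--Thorin theorem for Schatten classes [Simon (2005)], their norms for $\|\cdot\|_q$ are at most $d^{\vartheta/2}=e^{\gamma_1}$ and
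\[
(1-\kappa^{-4})^{1-\vartheta}(2d)^\vartheta\le\exp(-\kappa^{-4}/2+4\gamma_1)=\exp(-\kappa^{-4}/4).
\]
Since $\K=\kappa^{-2}\sum_{k\ge0}\mathcal T^kP_\A$, we obtain $\|\K U\|_q\le C\|U\|_q$.

For $\|\Delta\|_{\op}\le1/(2\kappa)$,
\[
(\Theta+\Delta)^{-1}=\Sigma-\Sigma\Delta\Sigma+\mathcal E(\Delta),\qquad
\mathcal E(\Delta)=\Sigma\Delta(\Theta+\Delta)^{-1}\Delta\Sigma.
\]
By strict convexity, such a $\Delta$ gives the oracle estimator $\Theta+\Delta$ if it solves
\begin{equation}\label{fix}
\Delta=\Delta_1+\K\mathcal E(\Delta).
\end{equation}
As in Ravikumar et al. (2011), we apply Brouwer's theorem. By \eqref{sch}, $\|\Delta_1\|_{2q}^2\le C\rho(\gamma_1)$. By H\"older's inequality,
\[
\|\K\mathcal E(\Delta_1+U)\|_q\le C\|\mathcal E(\Delta_1+U)\|_q\le C_1\{\rho(\gamma_1)+\|U\|_q^2\}
\]
for small $U$. If $\rho(\gamma_1)$ is small enough, the map $U\mapsto\K\mathcal E(\Delta_1+U)$ therefore preserves the ball $\|U\|_q\le2C_1\rho(\gamma_1)$ of symmetric matrices supported on $\A$. A fixed point solves \eqref{fix}, which proves the two operator norm bounds.

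Finally,
\begin{equation}\label{grad}
\nabla\ell_n(\orc)=W+\Sigma\Delta\Sigma-\mathcal E(\Delta).
\end{equation}
Each entry of $W$, $\Delta_1$ and $\Sigma\Delta_1\Sigma$ is an average of i.i.d.\ centered Gaussian quadratic forms of bounded variance. By Bernstein's inequality, all of them are at most $C(\sqrt{\log p/n}+\log p/n)$ in absolute value with probability at least $1-\eta/2$. Since $\log p/n\le C\rho(\gamma_1)$, the entrywise bounds follow. \qed

\subsection{Proof of Theorem \ref{t2}}

We first reduce the theorem to a deterministic calculation. Define
\[
V=E(Z\Sigma Z),\qquad Y=\Sigma V\Sigma,\qquad B=\K Y.
\]

\begin{lemma}\label{l1}
Let $\Theta\in\mathcal M(p,d,\kappa)$, $\rho_0=d\sqrt p/n$, $\xi=p^{1/8}\sqrt{d/n}$ and
\[
\omega=\xi\rho_0+\|B\|_4^2/n^2+\rho_0^2\sqrt{d/p}.
\]
If $\xi+\omega\le c$, then for any given entry $e$, with probability at least $1-\eta$, the oracle estimator exists and
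\[
\Bigl|\Bigl(\orc-\Theta-\frac Bn\Bigr)_e\Bigr|
+\Bigl|\Bigl(\nabla\ell_n(\orc)+\frac{Y-\Sigma B\Sigma}{n}\Bigr)_e\Bigr|
\le C(\omega+n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $Y_n=\Sigma\Delta_1\Sigma\Delta_1\Sigma$ and $\Delta_2=\K Y_n$. Write $Y_n=Y/n+Y^{(1)}+Y^{(2)}$, where
\[
Y^{(1)}=n^{-2}\sum_i\Sigma(Z_i\Sigma Z_i-V)\Sigma,\qquad
Y^{(2)}=n^{-2}\sum_{i\ne j}\Sigma Z_i\Sigma Z_j\Sigma.
\]
By \eqref{mom}, $E\|Y^{(1)}\|_2^2\le Cpd^3/n^3\le C(\xi\rho_0)^2$. Terms of $Y^{(2)}$ with different unordered index pairs are uncorrelated. Hence \eqref{var} and \eqref{mom} give, for symmetric $A$,
\begin{equation}\label{ust}
E\langle A,Y^{(2)}\rangle^2\le Cn^{-2}E\|\Sigma A\Sigma Z\|_2^2\le Cd\,n^{-2}\|A\|_2^2.
\end{equation}
In particular, each entry of $\K Y^{(2)}$ has second moment at most $Cd/n^2$. It is a Gaussian polynomial of degree four, so by hypercontractivity its fourth moment is at most $Cd^2/n^4$. Counting closed walks gives $E\|\K Y^{(2)}\|_4^4\le Cpd^5/n^4=C\rho_0^4d/p$. Together with \eqref{sch}, these bounds show that, with probability at least $1-3\eta/4$,
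\[
\|\Delta_1\|_{\op}\le C\xi,\quad \|\Delta_1\|_4^2+\|\Delta_2\|_2\le C\rho_0,\quad
\|\Delta_2\|_4^2+\|Y^{(1)}\|_2\le C\omega.
\]

For small $\Delta=\Delta_1+U$, put $\Gamma=(\Theta+\Delta)^{-1}$. Then
\[
\Delta\Gamma\Delta-\Delta_1\Sigma\Delta_1
=-\Delta_1\Sigma(\Delta_1+U)\Gamma\Delta_1+\Delta_1\Gamma U+U\Gamma\Delta_1+U\Gamma U.
\]
Taking $U=\Delta_2+U_0$, we get
\begin{align*}
\|\mathcal E(\Delta)-Y_n\|_2
&\le C\{\|\Delta_1\|_{\op}(\|\Delta_1\|_4^2+\|U\|_2)+\|U\|_4^2\}\\
&\le C(\omega+\xi\|U_0\|_2+\|U_0\|_2^2).
\end{align*}
Equation \eqref{fix} reads $U_0=\K\{\mathcal E(\Delta)-Y_n\}$. Brouwer's theorem gives a solution with $\|U_0\|_2\le C\omega$; on this ball $\|\Delta\|_{\op}\le C(\xi+\sqrt\omega)$ is indeed small. By \eqref{grad}, up to errors of Frobenius norm $C\omega$,
\[
\orc-\Theta=\Delta_1+\K Y_n,\qquad
\nabla\ell_n(\orc)=W+\Sigma\Delta_1\Sigma-\{Y_n-\Sigma(\K Y_n)\Sigma\}.
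\]
At the entry $e$, the linear terms have variance at most $C/n$. The contribution of $Y^{(2)}$ has variance at most $Cd/n^2\le C/n$ by \eqref{ust}, and that of $Y^{(1)}$ is at most $C\omega$. Chebyshev's inequality completes the proof.
\end{proof}

We now construct a model in which $B$ is large. We may assume $\kappa\le2$. The construction uses constants $\alpha_0,\zeta,L,\zeta',\bar m$, chosen in this order.

\medskip\noindent\emph{Step 1: The graph.}
For a power of four $m\ge16$, let $\mathbb F$ be the field with $\sqrt m$ elements, with trace $\operatorname{Tr}$ onto $\mathbb F_2$. For nonzero $\tau\in\mathbb F$, define
\[
O^\tau_{ab}=m^{-1/2}(-1)^{\operatorname{Tr}\{\tau(a_1+b_1)(a_2+b_2)\}},\qquad a,b\in\mathbb F^2.
\]
This matrix is symmetric and invariant under translating both indices. It is orthogonal, because the exponents of two different rows differ by a nonconstant affine function of $b$. Write $O=O^1$. Each row of $O$ sums to one, so its fraction of positive entries is $\pi=(1+m^{-1/2})/2$. Deleting the negative entries raises the operator norm from one to $\pi\sqrt m$. This familiar property of Schur multipliers [see Davidson and Donsig (2007)] drives the construction.

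Fix powers of four $m_1,\dots,m_R\in[\bar m,m]$ with $m_R=m$. Put $M_r=m_1\cdots m_r$, $M_0=1$ and $M=M_R$. Certain pairs of vertices will be called \emph{links}. There is one link of level $0$, the root.

For $1\le r\le R$, each link $(u_*,v_*)$ of level $r-1$ is the head of a \emph{cell} of level $r$. The cell consists of its head and three new groups $u,y,v$, each with $m_r$ vertices indexed as above. Its edges are as follows:
\begin{itemize}
\item The sets $\{u_*\}\cup u$ and $\{v_*\}\cup y$ are complete.
\item Every vertex of $y$ is joined to every vertex of $v$.
\item $u_a$ is joined to $y_b$ exactly when $O_{ab}<0$.
\end{itemize}
The pairs $(u_a,v_a)$ are links of level $r$. A cell of level $R$ also contains groups $w^0,\dots,w^L$ of size $m$. Each of their vertices is joined to all of $u\cup v$.

We use two versions of the graph. In version I no link is an edge. In version II the root link is an edge and the other links are not. Let $\A$ consist of the edges and the diagonal, and let $\A^+$ also include all links. The graph has between $M$ and $(L+6)M$ vertices, and $\A$ has at most $(L+4)m$ entries per row. The cells of level $r$ are disjoint and cover at most $(L+6)M_r$ vertices.

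Translating all the groups of one cell by the same element, and carrying the lower cells along, is an automorphism. These maps generate a group that is transitive on the links of each level. We call a matrix \emph{invariant} if this group preserves it.

\medskip\noindent\emph{Step 2: The precision matrix.}
Let $\alpha\in[\alpha_0/6,\alpha_0]$. We define a Gaussian law from the root down. The two root variables and all $w$ variables are independent standard normal. In a cell of level $r$, with $h=m_r^{-1/2}(1,\dots,1)'$, let
\begin{gather*}
u\mid u_*\sim N(\alpha hu_*,\,I-\alpha^2hh'),\qquad
y\mid v_*\sim N(\alpha hv_*,\,I-\alpha^2hh'),\\
v\mid y\sim N(\alpha Oy,\,(1-\alpha^2)I).
\end{gather*}
The resulting precision matrix $\Theta^0$ is invariant and supported in $\A$. The $u$ variables are independent of the $y$ and $v$ variables. On either side, the variables of one type and level form a layer with identity covariance, and layers $k$ steps apart have cross-covariance of norm at most $\alpha^k$. Thus $\|(\Theta^0)^{-1}-I\|_{\op}\le2\alpha/(1-\alpha)$. Choose $\alpha_0\le1/4$ so that the spectrum of $\Theta^0$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$.

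Obtain $\Theta^1$ by adding to the quadratic form of $\Theta^0$, for each link $(u_a,v_a)$ of level $R$, the term
\[
\zeta(u_a^2+v_a^2)-2\sqrt\zeta\,w^0_a(u_a+v_a).
\]
Together with $(w^0_a)^2$, this equals $\{w^0_a-\sqrt\zeta(u_a+v_a)\}^2-2\zeta u_av_a$. Integrate out $w^0$ and then all other variables outside the last links. Under $\Theta^1$, the links of level $R$ are then seen to be independent, each with marginal precision
\begin{equation}\label{leaf}
\begin{pmatrix}1&-\zeta\\-\zeta&1\end{pmatrix}.
\end{equation}

To make every edge nonzero, set $\Theta=\Theta^1+\zeta'\Xi$. The symmetric matrix $\Xi$ vanishes off the edges. In a cell of level $r$ it equals $m_r^{-1/2}$ on the edges at the head. On the other edges it equals the corresponding entry of $O^\tau$, for a fixed $\tau\notin\{0,1\}$. In version II it equals $m^{-1/2}$ at the root. The restriction of $O^\tau$ to $\{O_{ab}<0\}$ is $(O^\tau-O^{1+\tau})/2$. So every block of $\Xi$ has norm at most two, and $\|\Xi\|_{\op}\le CL$.

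In a cell of level $r$, each off-diagonal entry of $\Theta^1$ has absolute value either at most $1/m_r$ or at least $\min(\alpha,\sqrt\zeta)/\sqrt{m_r}$. For small $\zeta'$ and large $\bar m$, the matrix $\Theta$ therefore has support exactly $\A$, and $\theta_{\min}\ge\zeta'/(2\sqrt m)$. It is invariant, and
\begin{equation}\label{pert}
\|\Theta-\Theta^0\|_{\op}\le C(\sqrt\zeta+L\zeta').
\end{equation}
We take $\zeta$ and $L\zeta'$ small, so that the spectrum of $\Theta$ lies in $[1/\kappa,\kappa]$. Until $L$ is fixed in Step 4, the constants $C$ do not depend on $L$. They do not depend on $\bar m$ before Step 6.

\medskip\noindent\emph{Step 3: A tridiagonal matrix.}
Let $\K_+$ be the operator $\K$ for the pattern $\A^+$. For a set $Q$ of vertices, let $\K_Q$ be that for $\A^+\cap(Q\times Q)$. Then
\begin{equation}\label{loc}
\K_+=\sum_{\text{cells }Q}\K_Q-\sum_{\text{links }\nu\text{ of levels }1,\dots,R-1}\K_\nu.
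\end{equation}
This is the usual decomposition along complete separators [Lauritzen (1996)]. To verify it, identify a symmetric $A$ with the centered form $x'Ax-E(x'Ax)$. Then $A\mapsto\K_Q(\Sigma A\Sigma)$ is the orthogonal projection in $L^2$ onto the forms with the pattern of $Q$. Add the cells one at a time from the root down. The head $\nu$ of a new cell is complete in $\A^+$, so projection onto the forms of $\nu$ is conditional expectation given $x_\nu$. Given $x_\nu$, the new cell is independent of the earlier ones. Its forms that are orthogonal to those of $\nu$ are therefore orthogonal to all earlier forms. This proves \eqref{loc}.

Define orthonormal matrices $D_0,\dots,D_R$ and a matrix $J$ by
\[
D_r=(2M_r)^{-1/2}\sum_{\text{links }(j,k)\text{ of level }r}(e_je_k'+e_ke_j'),\qquad
J_{rl}=\langle D_r,\K_+D_l\rangle.
\]
The spectrum of $J$ lies in $[1/4,4]$, and $J$ is tridiagonal by \eqref{loc}.

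We first compute $J_{r-1,r}$ under $\Theta^0$. In the basis $(e_je_k'+e_ke_j')/\sqrt2$, the operator $H$ has entries $\operatorname{Cov}(x_jx_k,x_{j'}x_{k'})$. In a cell of level $r$, the products
\[
u_*v_*,\qquad u_av_a,\qquad u_ay_b\ \ (O_{ab}<0)
\]
are uncorrelated with all other products in its pattern. The $u_av_a$ are orthonormal, and so are the $u_ay_b$. Moreover,
\begin{gather*}
\operatorname{Cov}(u_*v_*,u_ay_b)=\frac{\alpha^2}{m_r},\qquad
\operatorname{Cov}(u_{a'}v_{a'},u_ay_b)=\alpha O_{ab}1_{\{a=a'\}},\\
\operatorname{Cov}(u_*v_*,u_av_a)=\frac{\alpha^3}{m_r}\sum_bO_{ab}.
\end{gather*}
Regressing out the $u_ay_b$ removes the negative terms from the last sum and leaves $\alpha^3\pi/\sqrt{m_r}$. The residual covariance preserves the plane spanned by $u_*v_*$ and $m_r^{-1/2}\sum_au_av_a$. On that plane it equals
\[
\begin{pmatrix}1-\alpha^4(1-\pi)&\alpha^3\pi\\ \alpha^3\pi&1-\alpha^2(1-\pi)\end{pmatrix}.
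\]
By \eqref{loc} and block inversion, $J_{r-1,r}$ is the off-diagonal entry of the inverse of this matrix. Since $1/2\le\pi\le5/8$, it lies in $[-\alpha^3,-\alpha^3/2]$.

The operator $\K_+$, acting in the Frobenius norm, changes by at most $C\|\Theta-\Theta^0\|_{\op}$ when $\Theta^0$ is replaced by $\Theta$. Making \eqref{pert} small, we thus have $\alpha^3/4\le-J_{r-1,r}\le2\alpha^3$ under $\Theta$.

Let $J^{(r)}$ be the principal submatrix on $\{r,\dots,R\}$, and put
\[
\mu_r=-J_{r-1,r}\{(J^{(r)})^{-1}\}_{rr}\in[\alpha^3/16,\,8\alpha^3].
\]
Solving the last rows of the tridiagonal system gives
\begin{equation}\label{green}
(J^{-1})_{rl}=(J^{-1})_{rr}\,\mu_{r+1}\cdots\mu_l\qquad(r\le l).
\end{equation}
Let $\mu=\alpha_0^3/16$. Every $\mu_r$ is at least $\mu$ when $\alpha=\alpha_0$, and at most $\mu$ when $\alpha=\alpha_0/6$. By continuity we can fix $\alpha$ so that $\mu_1\cdots\mu_R=\mu^R$. All our estimates are uniform in $\alpha$. We have $\underline\mu:=\mu/216\le\mu_r\le1$, and we require
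\begin{equation}\label{big}
\bar m^{1/40}\underline\mu\ge2.
\end{equation}

Put $\Lambda_r=\sqrt M\mu_{r+1}\cdots\mu_R$, so that $\Lambda_0=\sqrt M\mu^R$ and $\Lambda_r\ge2^{R-r}\sqrt{M_r}$. For symmetric $U$, define
\[
s_r(U)=\langle D_r,\K_+U\rangle,\qquad z(U)=J^{-1}s(U).
\]
The matrix $\K_+D_r$ has Frobenius norm at most four and is supported on the cells of levels $r$ and $r+1$. With the convention $M_{R+1}=M$, it follows that
\[
|s_r(U)|\le C\sqrt{LM_{r+1}}\,\|U\|_{\op}\le C\sqrt L\,2^{r-R}\Lambda_r\|U\|_{\op}.
\]
Also $|(J^{-1})_{rl}|\le4\Lambda_r/\Lambda_l$. For $r\le l$ this is \eqref{green}, and for $r>l$ the ratio is at least one. Summing over $l$ gives
\begin{equation}\label{zb}
|z_r(U)|\le C\sqrt L\,\Lambda_r\|U\|_{\op}.
\end{equation}

\medskip\noindent\emph{Step 4: The source of the bias.}
We first compute $V$ under $\Theta^1$, keeping the pattern $\A$. Call the vertices outside $w^1,\dots,w^L$ the core. Each noncore variable $x_w$ is standard normal and independent of all others. If $N=u\cup v$ is its set of neighbors, then $H$ splits into blocks and
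\[
Z_{Nw}=-(\Sigma_{NN})^{-1}x_Nx_w,\qquad Z_{ww}=1-x_w^2.
\]
The core block of $Z$ is that of the core model alone. By the symmetry $x_w\mapsto-x_w$, row $w$ of $V$ vanishes off the diagonal. The core block of $V$ is $V_{\mathrm{core}}$ plus one copy of $(\Sigma_{NN})^{-1}$ for each $w$. The core has at most $4m$ entries per row, so $\|V_{\mathrm{core}}\|_{\op}\le Cm$ by \eqref{mom}. Each last cell has $Lm$ noncore vertices. By \eqref{leaf},
\begin{equation}\label{V}
V=-Lm\zeta\sqrt{2M}\,D_R+V_0+V_1,\qquad V_0\text{ diagonal},\quad\|V_1\|_{\op}\le Cm.
\end{equation}

For a vector $v$, the quantity $v'Vv=E\|\Sigma^{1/2}Zv\|^2$ increases with $\Sigma$ and with the covariance $2H^{-1}$ of $Z$. Passing from $\Theta^1$ to $\Theta$ changes each by a factor $1\pm CL\zeta'$ in the semidefinite order. It therefore changes $V$ by at most $CL^2\zeta'm$ in operator norm. With $\zeta'\le L^{-2}$, \eqref{V} also holds under $\Theta$.

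If $A$ is supported on $\A^+$, then $\K_+(\Sigma A\Sigma)=A$. Hence $z(\Sigma V_0\Sigma)=0$ and $z_0(\Sigma D_R\Sigma)=(J^{-1})_{0R}\ge\mu^R/4$. From \eqref{zb} and \eqref{V},
\[
|z_0(Y)|\ge(L\zeta/4-C\sqrt L)\,m\Lambda_0.
\]
Fix $L$ so that the bracket is at least one, and absorb $L$ into the constants from now on. Then $\|Y\|_{\op}\le Cm$ and
\begin{equation}\label{T}
|z_0(Y)|\ge T:=m\sqrt M\mu^R,\qquad |z_r(Y)|\le Cm\Lambda_r.
\end{equation}

\medskip\noindent\emph{Step 5: The bias at the root.}
Write $z=z(Y)$. In version I put $\tilde z=z$. In version II put $\tilde z=z-z_0J^{-1}e_0/(J^{-1})_{00}$, so that $\tilde z_0=0$. In both cases $|\tilde z_r|\le Cm\Lambda_r$. We claim that
\begin{equation}\label{B}
B=\K_+\Bigl(Y-\sum_r\tilde z_rD_r\Bigr).
\end{equation}
Denote the right side by $\tilde B$. It is invariant, and $\langle D_r,\tilde B\rangle=\{s(Y)-J\tilde z\}_r$. So it vanishes on every link that is not an edge, and is supported on $\A$. Moreover $P_{\A^+}(Y-\Sigma\tilde B\Sigma)=\sum_r\tilde z_rD_r$, which vanishes on $\A$. Thus $H\tilde B=P_\A Y$, proving \eqref{B}. The same identities show that, at the root,
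\begin{equation}\label{root}
(Y-\Sigma B\Sigma)_{\mathrm{root}}=\frac{z_0}{\sqrt2}\ \ \text{(version I)},\qquad
B_{\mathrm{root}}=\frac{z_0}{\sqrt2\,(J^{-1})_{00}}\ \ \text{(version II)}.
\end{equation}
Both have absolute value at least $T/6$.

Now expand \eqref{B} by \eqref{loc}. The cells of level $r$ contribute a block diagonal matrix of Frobenius norm at most
\[
C(m\sqrt{M_r}+|\tilde z_{r-1}|+|\tilde z_r|)\le Cm\Lambda_r.
\]
Its $M_{r-1}$ blocks have equal norms, by invariance. Its Schatten $4$-norm is therefore at most
\[
CM_{r-1}^{-1/4}m\Lambda_r\le C\bar m^{-(r-1)/4}\underline\mu^{-r}T\le C2^{-r}T.
\]
The links of level $r$ satisfy the same bound. Hence $\|B\|_4\le CT$.

Let $t=T/n\le1$, and apply Lemma~\ref{l1} to this graph, with $\eta/2$ in place of $\eta$. Its dimension has order $M$ and its degree bound has order $m$. By \eqref{big}, $\mu^{-R}\le M^{1/40}$. This gives
\[
\rho_0\le Ct\mu^{-R}\le CtM^{1/40},\qquad m/n\le M^{-19/40},\qquad \xi\le CM^{-9/80}.
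\]
Also $\rho_0^2\sqrt{m/M}\le Ct^2\mu^{-2R}\bar m^{-(R-1)/2}\le Ct^2$. Therefore
\[
\omega\le Ct(t+\bar m^{-7/80}).
\]
Fix $\bar m$ large and $\delta>0$ small. If $t\le\delta$, the lemma applies and its error term $C\omega$ is at most $t/12$. By \eqref{root}, the gradient at the root in version I, and the estimation error at the root in version II, each have absolute value at least
\begin{equation}\label{low}
T/(12n)-Cn^{-1/2}
\end{equation}
with probability at least $1-\eta/2$.

\medskip\noindent\emph{Step 6: Choice of the sizes.}
Let $m^*$ be the largest power of four with $(L+4)m^*\le d$. Since $d$ is large, $m^*\ge\max(\bar m,\sqrt d)$. Take $\bar m$ to be a power of four, and list vectors $(m_1,\dots,m_R)$ in the order
\[
(\bar m),(4\bar m),\dots,(m^*),\ (\bar m,m^*),(4\bar m,m^*),\dots,(m^*,m^*),\ (\bar m,m^*,m^*),\dots
\]
At each step $M$ and $T$ increase by bounded factors. Choose the last vector with $2(L+6)M\le p$ and $T\le\delta n$. The first vector qualifies, because $p$ and $n$ are large.

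The next vector violates one of the two conditions, so either $T\ge cn$ or $M\ge cp$. In the second case $m\ge cd$, since either $m=m^*$ or $m=M$. Also $R\le1+2\log p/\log d$. With $\gamma_2=2\log(1/\mu)$, both cases give
\[
T/n\ge c\min\{1,\rho(\gamma_2)\}.
\]
Let $\Theta^\star$ be the direct sum of version I, version II and an identity matrix, of total dimension $p$. The oracle estimator separates over connected components. Taking $f$ and $e$ to be the two roots, we obtain the theorem from \eqref{low}. \qed

\subsection{Proof of Theorem \ref{t3}}

Note that $n_1=o(n)$ and $d^2\log p/n_1\le\epsilon_n^{3/4}\to0$. Let $\check\Theta$ be a nodewise estimator from $n_1$ observations, and let $D=\check\Theta-\Theta$. We first show that, for symmetric $U$,
\begin{equation}\label{node}
ED=0,\qquad \Var\langle U,D\rangle\le\frac{C}{n_1}\|P_\A U\|_2^2,\qquad
\|D\|_{\op}^2=O_P(\epsilon_n^{3/4}).
\end{equation}

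Let $\Omega_j=(\Sigma_{N_jN_j})^{-1}$ and $\nu_j=n_1-|N_j|$. Column $j$ of $\Theta$ on $N_j$ is $\theta_j=\Omega_je_j$. Its estimate is $\hat\theta_j=(\nu_j-1)(1,-\hat\beta_j)/\mathrm{RSS}_j$, from the least squares regression of variable $j$ on its neighbors. Condition on the other columns $X_{-j}$. Then $\hat\beta_j$ is Gaussian and unbiased, and it is independent of $\Theta_{jj}\mathrm{RSS}_j\sim\chi^2_{\nu_j+1}$. Hence $E(\hat\theta_j\mid X_{-j})=\theta_j$. The conditional variance of each coordinate of $\hat\beta_j$ is a bounded multiple of an inverse $\chi^2_{\nu_j+2}$ variable. Gaussian and chi-square tail bounds give $\|D\|_{\max}=O_P(\sqrt{\log p/n_1})$. Since $\|D\|_{\op}\le d\|D\|_{\max}$, the first and third claims follow.

For the variance, let $t_j=U_{N_j,j}$, and let $W$ be the error of the sample covariance in this subsample. Put
\[
F_j=t_j'(\hat\theta_j-\theta_j),\qquad G_j=-t_j'\Omega_jW_{N_jN_j}\theta_j,
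\]
so that $\langle U,D\rangle=\sum_jF_j$. If $U_1$ has columns $\Omega_jt_j$, padded with zeros, then $\sum_jG_j=-\tr(U_1'W\Theta)$. This has variance at most $C\|P_\A U\|_2^2/n_1$.

In the unrestricted Gaussian model on $N_j$, the estimator $t_j'\hat\theta_j$ is unbiased, and $G_j$ is its projection onto the scores. Write $\beta=(t_j'\Omega_je_j)^2$ and $\beta'=(t_j'\Omega_jt_j)(e_j'\Omega_je_j)$. The inverse Wishart variance formula gives
\[
E(F_j-G_j)^2=\frac{(\nu_j+1)\beta+(\nu_j-1)\beta'}{\nu_j(\nu_j-3)}-\frac{\beta+\beta'}{n_1}
\le\frac{Cd\|t_j\|^2}{n_1^2}.
\]
Both $F_j$ and $G_j$ depend only on $X_{N_j}$ and have mean zero given $X_{-j}$. Thus $F_j-G_j$ and $F_k-G_k$ are uncorrelated unless $k\in N_j$. The variance of $\sum_j(F_j-G_j)$ is at most $Cd^2\|P_\A U\|_2^2/n_1^2$, and \eqref{node} follows.

Now normalize $\|A\|_2=1$. Let $D=\check\Theta_2-\Theta$, $W=S_3-\Sigma$ and $\hat A=\K_\Gamma A$. We have $\check\Theta_2S_3-I=\Theta W+DS_3$ and $D=\K_\Gamma(\Gamma D\Gamma)$. Hence
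\begin{equation}\label{dec}
\langle A,\widetilde\Theta-\Theta\rangle
=-\tr(\hat A\Gamma\Theta W)+\tr\{(\Gamma-\Sigma-W)\hat A\Gamma D\}.
\end{equation}
The matrices $\Gamma$, $D$ and $W$ are independent. By \eqref{node}, $\|\Gamma-\Sigma\|_{\op}^2=O_P(\epsilon_n^{3/4})$, so $\|\hat A\Gamma\Theta-\K A\|_2=o_P(1)$. Conditioning on $\Gamma$, the first term of \eqref{dec} equals $-\langle\K A,W\rangle+o_P(n^{-1/2})$.

For a fixed matrix $U$,
\[
E\|P_\A(WU)\|_2^2=\sum_{(j,k)\in\A}E(e_j'WUe_k)^2\le Cd\|U\|_2^2/n.
\]
Given $\Gamma$ and $W$, the second term of \eqref{dec} is therefore centered, by \eqref{node}, with variance
\[
O_P\{(\epsilon_n^{3/4}+d/n)/n_1\}=O_P(\epsilon_n^{1/2}/n).
\]
Finally, $\langle\K A,W\rangle$ averages $n-2n_1\sim n$ i.i.d.\ centered quadratic forms. Their variance $2\langle A,H^{-1}A\rangle$ is bounded above and below, and their fourth moments are bounded. Lyapunov's theorem completes the proof. \qed

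\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bickel, P. J. (1975). One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.} \textbf{70}.

Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. \emph{Scand. J. Stat.} \textbf{20}.

Christensen, A. P., Choi, J., Yang, H. and Xue, L. (2026). Adaptive regularization via extreme value distributions for Gaussian graphical models. arXiv:2609.05678.

Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. \emph{J. R. Stat. Soc. Ser. B} \textbf{30}.

Davidson, K. R. and Donsig, A. P. (2007). Norms of Schur multipliers. \emph{Illinois J. Math.} \textbf{51}.

Dempster, A. P. (1972). Covariance selection. \emph{Biometrics} \textbf{28}.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} \textbf{96}.

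Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} \textbf{42} 819--849.

Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. \emph{Linear Algebra Appl.} \textbf{473}.

Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. \emph{Bernoulli} \textbf{24}.

Lam, C. and Fan, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. \emph{Ann. Statist.} \textbf{37}.

Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford Univ. Press.

Le, T.-M. and Zhong, P.-S. (2022). High-dimensional precision matrix estimation with a known graphical structure. \emph{Stat} \textbf{11}.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. \emph{Ann. Statist.} \textbf{45}.

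Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.} \textbf{42}.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. \emph{Statist. Probab. Lett.} \textbf{78}.

Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa} \textbf{17}.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} \textbf{16}.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} \textbf{5}.

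Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} \textbf{43}.

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.} \textbf{2}.

Simon, B. (2005). \emph{Trace Ideals and Their Applications}, 2nd ed. Amer. Math. Soc.

Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. \emph{Ann. Statist.} \textbf{40}.

Wiesel, A. and Hero, A. O. (2012). Distributed covariance estimation in Gaussian graphical models. \emph{IEEE Trans. Signal Process.} \textbf{60}.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} \textbf{38}.

Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. \emph{Biometrika} \textbf{101}.

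Zhou, S., R\"utimann, P., Xu, M. and B\"uhlmann, P. (2011). High-dimensional covariance estimation based on Gaussian graphical models. \emph{J. Mach. Learn. Res.} \textbf{12}.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} \textbf{36}.
\par}

\end{document}
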